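\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\T}{^{\mathsf T}}

\begin{document}

\title{A Short Convergence Proof for Ordering-Flexible Multi-Robot Surface Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Zhang, Yao, Sun and Cao proposed a coordinated guiding vector field (CGVF) under which a robot team reaches a parameterized surface, travels on it, and gathers around a virtual target in no prescribed order. We give a short proof of their theorem. It assumes initially separated virtual coordinates, a $C^2$ parameterization with bounded first derivatives, and exponentially decaying estimation errors. The repulsion may be any continuous nonnegative function that blows up at the safe range and vanishes beyond the sensing range. The proof keeps the velocity of the virtual coordinates unexpanded, so that one quantity measures the dissipation and bounds both the speed and the energy gradient. Two clauses of the theorem need care. The centroid clause holds for equal attraction gains; otherwise it can fail, and we prove its gain-weighted form. The spacing clause is obtained as a bound valid at all times. When the repulsion is analytic up to and including the sensing range, as in the original analysis, the {\L}ojasiewicz inequality shows that the limiting distances also exist.
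\end{abstract}

\section{Introduction}

Inspection, mapping and patrolling often call for a team of robots that moves on a given curve or surface while keeping a suitable spacing. A guiding vector field (GVF) serves this purpose by combining a term that attracts a robot to the desired set with a term that moves it along the set~\cite{kap}. Treating the curve parameter as a virtual coordinate removes the singular points of such a field~\cite{yao21}, and exchanging virtual coordinates lets several robots hold a formation whose ordering is fixed in advance~\cite{yao23}.

A second line of work leaves the ordering free. Following the target-fencing protocol of Chen~\cite{chen}, each robot is attracted to a virtual target and repelled by whichever robots are nearby. Hu \emph{et al.} combined this mechanism with a GVF, first on paths~\cite{hu23} and then on surfaces~\cite{hu24}. The design was later carried over to manifolds of higher dimension~\cite{hu25}. All three papers assume that the parameterization has bounded first and second derivatives.

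The convergence theorem for surfaces is \cite[Theorem~1]{hu24}. Its proof, like that in~\cite{hu23}, substitutes the whole control law into the derivative of an energy and regroups the result into squares. It then differentiates this sum of squares in order to apply Barbalat's lemma, which requires bounds on the time derivatives of the Jacobians, the repulsive terms and the estimation errors.

In this note we use the energy of~\cite{hu24} but avoid both computations. The contributions are the following three.

\begin{enumerate}
\item We reduce the convergence analysis to two inequalities, \eqref{diss} and \eqref{dom} below, which are read directly from the closed loop. The control law is never differentiated, and no stability theorem is invoked. Two of the four assumptions of~\cite{hu24}, and the bound on second derivatives, are not needed.

\item The proof in~\cite{hu24} is written for one repulsive function, whose potential is an infinite barrier. One further paragraph lets us cover the whole class of continuous repulsive functions admitted there, including those with a bounded potential.

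\item We settle two points in the statement. The centroid objective can fail for unequal attraction gains, so we prove a weighted version, which is the original one for equal gains. The spacing objective refers to limits whose existence is not shown in~\cite{hu24}. We show it when the repulsion is analytic up to and including the sensing range, as it is there. Only this addition uses a non-elementary tool, the {\L}ojasiewicz inequality.
\end{enumerate}

Section~II recalls the model and the objectives, and Section~III contains the proof. Section~IV gives two examples that justify our formulation of the objectives. Section~V concludes.

\emph{Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Dropping the robot index means stacking vectors, or arranging matrices block-diagonally. For a stacked vector $z$ we write $z_{i,k}:=z_i-z_k$. A pair is an index pair $(i,k)$ with $i<k$.

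\section{Preliminaries}

Robot $i\in\mathcal V:=\{1,\dots,N\}$ has a position $x_i\in\mathbb R^n$ and virtual coordinates $\Omega_i\in\mathbb R^2$. The velocities of both are its control inputs.

\subsection{Coordinated GVF for Surfaces}

The desired surface of robot $i$ is the image of a $C^2$ map $f_i:\mathbb R^2\to\mathbb R^n$. The surface error and the Jacobian are
\[
\Phi_i:=x_i-f_i(\Omega_i),\qquad F_i:=Df_i(\Omega_i)\in\mathbb R^{n\times2}.
\]
A virtual target $\Omega^*$ moves with the constant velocity $v:=(-1)^n[1,1]\T$, and robot $i$ holds an estimate $\widehat\Omega_i(t)$ of it. Given a safe range $r>0$ and a sensing range $R>r$, the neighbors of robot $i$ form the set $\mathcal N_i(t):=\{k\ne i:\|\Omega_{i,k}(t)\|<R\}$.

In matrix form, the CGVF of \cite[Eqs.~(14), (15)]{hu24} is
\begin{equation}\label{law}
\begin{aligned}
\dot x_i&=F_iv-K_i\Phi_i,\\
\dot\Omega_i&=v+F_i\T K_i\Phi_i-c_i(\Omega_i-\widehat\Omega_i)+\eta_i,\\
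\eta_i&=\sum_{k\ne i}\alpha(\|\Omega_{i,k}\|)\frac{\Omega_{i,k}}{\|\Omega_{i,k}\|}.
\end{aligned}
\end{equation}
Here $K_i$ is a positive diagonal matrix, $c_i>0$, and $\alpha:(r,\infty)\to[0,\infty)$ is continuous with
\begin{equation}\label{alpha}
\alpha=0\ \text{on }[R,\infty),\qquad \lim_{s\to r^+}\alpha(s)=\infty .
\end{equation}
By \eqref{alpha}, only neighbors contribute to $\eta_i$. The proof and the simulations in~\cite{hu24} use the function
\begin{equation}\label{alpha0}
\alpha_0(s)=\frac{(s-R)^2}{(s-r)^2}\quad\text{for } r<s\le R .
\end{equation}

\subsection{Ordering-Flexible Surface Navigation}

\begin{definition}[{\cite[Definition~2]{hu24}}]\label{def}
The navigation task consists of three objectives.

1. (\textbf{Surface convergence}) $\Phi_i(t)\to0$ for every $i$.

2. (\textbf{Surface maneuvering}) The velocities $\dot\Omega_i(t)$ have a common nonzero limit.

3. (\textbf{Ordering-flexible coordination})
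\begin{align*}
&\text{(a)}\quad \frac1N\sum_{i}\Omega_i(t)-\Omega^*(t)\to0,\\
&\text{(b)}\quad r<\lim_{t\to\infty}\|\Omega_{i,k}(t)\|<R\ \text{ for neighbors } i,k .
\end{align*}
\end{definition}

\begin{remark}\label{reading}
Condition (a) is false in general for unequal gains (Example~\ref{ex1}). The form valid for all gains is
\begin{equation}\label{centroid}
\frac{\sum_ic_i\Omega_i(t)}{\sum_ic_i}-\Omega^*(t)\to0 .
\end{equation}
This is (a) when the $c_i$ are equal, as in the simulations of~\cite{hu24}.

In (b) we take the neighbors to be those of the limiting formation. With neighbors taken at finite times, the strict upper bound can fail (Example~\ref{ex2}). What \cite[Lemma~3]{hu24} verifies for (b) is that neighbors are at a distance in $(r,R)$ at each time. We obtain this with a margin: for some $r'>r$,
\begin{equation}\label{spacing}
r'\le\|\Omega_{i,k}(t)\|<R\quad\text{for all } t\ge0,\ k\in\mathcal N_i(t).
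\end{equation}
\end{remark}

\subsection{Assumptions}

\begin{assumption}\label{a1}
$\|\Omega_{i,k}(0)\|>r$ for every pair.
\end{assumption}

\begin{assumption}\label{a2}
Each $Df_i$ is bounded.
\end{assumption}

\begin{assumption}\label{a3}
The errors $e_i:=c_i(\widehat\Omega_i-\Omega^*)$ are continuous on $[0,\infty)$, and $\|e(t)\|\le\varepsilon(t):=\varepsilon_0\exp(-\lambda t)$ for some $\varepsilon_0,\lambda>0$.
\end{assumption}

In~\cite{hu24} these are Assumption~2, the first half of Assumption~4, and the standing hypothesis~(21). Assumption~1 there serves to turn a small $\Phi_i$ into a small distance to the surface. This is automatic, since the distance is at most $\|\Phi_i\|$. Assumption~3 there, on the area of the surface, is not used below.

\subsection{Problem Formulation}

\textbf{Problem 1:} Under Assumptions~\ref{a1}--\ref{a3}, show that the solutions of \eqref{law} exist for all $t\ge0$ and meet Objectives 1--3, understood as in Remark~\ref{reading}.

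\section{Main Technical Result}

Put $z_i:=\Omega_i-\Omega^*$ and $y:=(\Phi,z)$, so that $z_{i,k}=\Omega_{i,k}$. For $z$ in the open set $\mathcal D:=\{z:\|z_{i,k}\|>r\text{ for every pair}\}$, define
\begin{align*}
U(z)&:=\frac12\sum_ic_i\|z_i\|^2+\sum_{i<k}\int_{\|z_{i,k}\|}^R\alpha(s)\,ds,\\
V(y)&:=\frac12\Phi\T K\Phi+U(z).
\end{align*}
Both functions are nonnegative and $C^1$, and $\nabla_{z_i}U=c_iz_i-\eta_i$. The function $V$ is the energy of \cite[Eq.~(24)]{hu24}, with each pair counted once. Since $\dot\Phi_i=\dot x_i-F_i(v+\dot z_i)$, the system \eqref{law} becomes
\begin{equation}\label{loop}
\dot\Phi=-K\Phi-F\dot z,\qquad \dot z=F\T K\Phi-\nabla U+e .
\end{equation}

The main point is to leave $\dot z$ unexpanded in the first equation. Then
\begin{align*}
\dot V&=-\|K\Phi\|^2-(F\T K\Phi-\nabla U)\T\dot z\\
&=-\|K\Phi\|^2-\|\dot z\|^2+e\T\dot z .
\end{align*}
Set
\[
W:=V+\frac{\varepsilon^2}{2\lambda},\qquad
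\rho:=\big(\|K\Phi\|^2+\|\dot z\|^2+\varepsilon^2\big)^{1/2}.
\]
We have $\dot W=\dot V-\varepsilon^2$ and $e\T\dot z\le(\varepsilon^2+\|\dot z\|^2)/2$, so
\begin{equation}\label{diss}
\dot W\le-\rho^2/2 .
\end{equation}
Moreover, \eqref{loop} expresses $\dot y$ and $\nabla V=(K\Phi,\nabla U)$ linearly in $K\Phi$, $\dot z$ and $e$. The coefficients are bounded by Assumption~\ref{a2}, so there is a constant $C$ with
\begin{equation}\label{dom}
\|\dot y\|+\|\nabla V(y)\|\le C\rho .
\end{equation}

We now proceed in three steps. Step~1 confines the solution to a compact set. Step~2 shows that $\nabla V\to0$, which gives Objectives 1 and 2. Step~3 treats Objective~3.

\subsection{Well-Posedness of the Closed-Loop System}

The right-hand side of \eqref{law} is continuous while $z\in\mathcal D$. Hence a solution exists on a maximal interval $[0,T)$. It is unique if $\alpha$ is locally Lipschitz, as $\alpha_0$ is. In the lemmas below, Assumptions~\ref{a1}--\ref{a3} are in force and $y$ is any maximal solution.

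\begin{lemma}\label{l1}
The solution stays in a compact set $\mathcal Y\subset\mathbb R^{nN}\times\mathcal D$. Consequently $T=\infty$, and $\int_0^\infty\rho^2\,dt\le2W(0)$.
\end{lemma}

\begin{proof}
By \eqref{diss}, $V\le W(0)$, so $y$ is bounded. It suffices to show that $z$ stays away from $\partial\mathcal D$, since the last two claims then follow from the continuation theorem and \eqref{diss}. If $\int_r^R\alpha=\infty$, as for $\alpha_0$, this is immediate from $V\le W(0)$.

For general $\alpha$, suppose that $q\in\partial\mathcal D$ lies in the closure of $z([0,T))$. Let $E\ne\emptyset$ be the set of pairs with $\|q_{i,k}\|=r$. While $z$ is in a fixed small neighborhood of $q$, the velocity $\dot z$ is the sum of the repulsions of the pairs in $E$ and a remainder bounded by some constant $M$. For small $\delta>0$, let $B$ be the closed ball of radius $2\delta\|q\|$ about the shrunken configuration $p:=(1-\delta)q$. For $(i,k)\in E$,
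\[
\frac{z_{i,k}\T(z_{i,k}-p_{i,k})}{\|z_{i,k}\|}\ge\|z_{i,k}\|-\|p_{i,k}\|\ge\delta r .
\]
Therefore, whenever $z(t)\in B$,
\[
\frac{d}{dt}\frac{\|z-p\|^2}{2}\ge\delta\Big(r\sum_{(i,k)\in E}\alpha(\|z_{i,k}\|)-2M\|q\|\Big).
\]
As $\delta\to0$ the ball shrinks to $q$. So for small $\delta$ we have $z(0)\notin B$, and the right-hand side is positive by \eqref{alpha}. Then $z$ never enters $B$. This is a contradiction, because $q$ is an interior point of $B$.
\end{proof}

The second paragraph rests on the familiar fact that a dilation opens all contacts of a disk packing at once; see~\cite{mv} for the geometry of $\mathcal D$. That paragraph is not needed for $\alpha_0$.

\subsection{Surface Convergence and Maneuvering}

\begin{lemma}\label{l2}
As $t\to\infty$, $\Phi\to0$, $\nabla U(z)\to0$, and $\dot\Omega_i\to v\ne0$ for every $i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l1}, $\tau(t):=C(\int_t^{t+1}\rho^2)^{1/2}\to0$. Let $s$ minimize $\rho$ over $[t,t+1]$. Then \eqref{dom} and the Cauchy--Schwarz inequality give
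\[
\|\nabla V(y(s))\|\le\tau(t),\qquad\|y(t)-y(s)\|\le\tau(t).
\]
Since $\nabla V$ is uniformly continuous on $\mathcal Y$, we get $\nabla V(y(t))\to0$. This says that $\Phi\to0$ and $\nabla U\to0$. Finally, \eqref{loop} gives $\dot z\to0$, that is, $\dot\Omega_i\to v$.
\end{proof}

This is the standard argument behind Barbalat's lemma~\cite{khalil}. It needs no further differentiation because it is applied to $\nabla V$, a function of $y$ alone in which neither $F$ nor $e$ appears.

\subsection{Ordering-Flexible Coordination}

\begin{lemma}\label{l3}
Properties \eqref{centroid} and \eqref{spacing} hold.
\end{lemma}

\begin{proof}
The repulsions cancel in pairs, so $\sum_ic_iz_i=\sum_i\nabla_{z_i}U$. This tends to zero by Lemma~\ref{l2}, which is \eqref{centroid}. In \eqref{spacing}, the lower bound follows from the compactness of $\mathcal Y$, and the upper bound from the definition of $\mathcal N_i(t)$.
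\end{proof}

Everything established by the argument of~\cite{hu24} has now been recovered. The next lemma adds the existence of the limits in (b), which does not follow from $\dot z\to0$. We call $\alpha$ \emph{analytic on $(r,R]$} if its restriction to $(r,R]$ extends to a real analytic function on an open interval containing $(r,R]$. Clearly $\alpha_0$ has this property.

We use the classical {\L}ojasiewicz inequality~\cite{loj}: \emph{if $G$ is real analytic near $a\in\mathbb R^d$, there are $\theta\in[1/2,1)$ and $L>0$ such that $|G-G(a)|^\theta\le L\|\nabla G\|$ near $a$.} Bounding the length of a trajectory with it is {\L}ojasiewicz's idea. See~\cite{ama,lageman} for gradient-like systems, \cite{ht} for decaying perturbations, and~\cite{ban} for a recent use in formation control.

\begin{lemma}\label{l4}
If $\alpha$ is analytic on $(r,R]$, then $z(t)$ converges and Condition (b) holds.
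\end{lemma}

\begin{proof}
By \eqref{diss} and $\rho>0$, $W$ decreases strictly to a limit $\ell$. Also $V(y(t))\to\ell$.

For a set $E$ of pairs, let $\mathcal Y_E$ be the compact part of $\mathcal Y$ where $\|z_{i,k}\|\le R$ for the pairs in $E$ and $\|z_{i,k}\|\ge R$ for the others. These finitely many sets cover $\mathcal Y$. Form $V_E$ from $V$ by keeping only the pairs in $E$ and replacing $\alpha$ by its analytic extension. Then $V_E$ is analytic near $\mathcal Y_E$, and on $\mathcal Y_E$ it has the same value and gradient as $V$.

Apply the inequality to $V_E$ at each point of $\mathcal Y_E\cap\{V=\ell\}$, pass to finite subcovers, and take the largest $\theta$ and $L$. This gives $|V-\ell|^\theta\le L\|\nabla V\|$ at all points of $\mathcal Y$ where $|V-\ell|$ is small enough. For large $t$ we thus have $|V-\ell|^\theta\le LC\rho$ by \eqref{dom}, and also $\varepsilon^{2\theta}\le\varepsilon\le\rho$. Hence $(W-\ell)^\theta\le C'\rho$ for a constant $C'$, and \eqref{diss} yields
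\[
-\frac{d}{dt}(W-\ell)^{1-\theta}\ge\frac{1-\theta}{2C'}\,\rho .
\]
So $\rho$ is integrable, and $z$ converges because $\|\dot z\|\le\rho$. The limit lies in $\mathcal D$ by Lemma~\ref{l1}, so its neighboring pairs are at distances in $(r,R)$.
\end{proof}

\subsection{Ordering-Flexible Multi-Robot Surface Navigation}

\begin{theorem}\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\alpha\ge0$ be continuous and satisfy \eqref{alpha}. Then every maximal solution of \eqref{law} is defined on $[0,\infty)$, achieves Objectives 1 and 2, and satisfies \eqref{centroid} and \eqref{spacing}. It achieves Objective 3(a) if the $c_i$ are equal, and Objective 3(b) if $\alpha$ is analytic on $(r,R]$. In particular, with equal $c_i$ and $\alpha=\alpha_0$, the solution is unique and achieves Objectives 1--3.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{l1}--\ref{l4}.
\end{proof}

\begin{remark}
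For a merely continuous $\alpha$ we prove \eqref{spacing}, but we do not claim that the distances converge. The number of virtual coordinates played no role: the proof applies unchanged to \eqref{law} with $\Omega_i\in\mathbb R^m$ and any constant $v\ne0$.
\end{remark}

\section{Analytical Examples}

The following examples show that the two qualifications in Remark~\ref{reading} cannot be dropped.

\begin{example}[Unequal gains]\label{ex1}
Let $N=2$ and $c_1\ne c_2$. By \eqref{centroid}, $c_1z_1+c_2z_2\to0$. If (a) held as well, then $z_1+z_2\to0$, so $z_1$ and $z_2$ would both tend to zero. This contradicts $\|z_{1,2}\|>r$. Thus (a) fails from every admissible initial state.
\end{example}

\begin{example}[Neighbors whose distance tends to $R$]\label{ex2}
Let $N=n=3$, $f_i(\omega_1,\omega_2)=(\omega_1,\omega_2,0)$, $K_i=I$, $c_i=2$, $r=1$, $R=4$, $\alpha=\alpha_0$ and $e=0$. Start from $\Phi=0$, $z_2=0$ and $z_1=-z_3=(3/2,0)$. By symmetry and uniqueness, $z_2$ and $\Phi_2$ remain zero, while $z_1=-z_3=(s,0)$ and $\Phi_1=-\Phi_3=(w-s,0,0)$. Here $s(0)=w(0)=3/2$, and \eqref{loop} reads
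\[
\dot w=s-w,\qquad\dot s=w-s+g(s),
\]
with $g(s):=\alpha_0(s)+\alpha_0(2s)-2s$. The function $g$ is strictly decreasing, and $g(2)=0$.

As long as $s\le2$, the first equation keeps $w<2$. At a first time with $s=2$ we would therefore have $\dot s=w-2<0$, which is impossible. So $s<2$ for all $t$. On the other hand, Lemma~\ref{l2} gives $g(s)\to0$, so $s\to2$. Robots 1 and 3 are thus neighbors at every finite time, yet $\|\Omega_{1,3}\|=2s\to R$.
\end{example}

\section{Conclusion}

The convergence theorem of Hu \emph{et al.} follows from the inequalities \eqref{diss} and \eqref{dom} together with compactness. Under Assumptions~\ref{a1}--\ref{a3}, this elementary argument gives surface convergence, maneuvering, uniform separation of the virtual coordinates, and tracking by the gain-weighted centroid, for every admissible repulsion. For a repulsion analytic on $(r,R]$, the same two inequalities and the {\L}ojasiewicz inequality show that the virtual coordinates settle into a single formation around the target.

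\begin{thebibliography}{14}

\bibitem{kap}
Y.~A. Kapitanyuk, A.~V. Proskurnikov, and M.~Cao, ``A guiding vector-field algorithm for path-following control of nonholonomic mobile robots,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~26, no.~4, pp.~1372--1385, 2018.

\bibitem{yao21}
W.~Yao, H.~G. de~Marina, B.~Lin, and M.~Cao, ``Singularity-free guiding vector field for robot navigation,'' \emph{IEEE Trans. Robot.}, vol.~37, no.~4, pp.~1206--1221, 2021.

\bibitem{yao23}
W.~Yao, H.~G. de~Marina, Z.~Sun, and M.~Cao, ``Guiding vector fields for the distributed motion coordination of mobile robots,'' \emph{IEEE Trans. Robot.}, vol.~39, no.~2, pp.~1119--1135, 2023.

\bibitem{chen}
Z.~Chen, ``A cooperative target-fencing protocol of multiple vehicles,'' \emph{Automatica}, vol.~107, pp.~591--594, 2019.

\bibitem{hu23}
B.-B. Hu, H.-T. Zhang, W.~Yao, J.~Ding, and M.~Cao, ``Spontaneous-ordering platoon control for multirobot path navigation using guiding vector fields,'' \emph{IEEE Trans. Robot.}, vol.~39, no.~4, pp.~2654--2668, 2023.

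\bibitem{hu24}
B.-B. Hu, H.-T. Zhang, W.~Yao, Z.~Sun, and M.~Cao, ``Coordinated guiding vector field design for ordering-flexible multirobot surface navigation,'' \emph{IEEE Trans. Autom. Control}, vol.~69, pp.~4805--4812, 2024. Numbering refers to arXiv:2401.14013.

\bibitem{hu25}
B.-B. Hu, W.~Yao, and M.~Cao, ``MOFM-Nav: On-manifold ordering-flexible multi-robot navigation,'' arXiv:2510.18063, 2025.

\bibitem{mv}
B.~Maury and J.~Venel, ``A discrete contact model for crowd motion,'' \emph{ESAIM Math. Model. Numer. Anal.}, vol.~45, no.~1, pp.~145--168, 2011.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Upper Saddle River, NJ, USA: Prentice Hall, 2002.

\bibitem{loj}
S.~{\L}ojasiewicz, \emph{Ensembles semi-analytiques}. Bures-sur-Yvette, France: IH\'ES, 1965.

\bibitem{ama}
P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol.~16, no.~2, pp.~531--547, 2005.

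\bibitem{lageman}
C.~Lageman, ``Pointwise convergence of gradient-like systems,'' \emph{Math. Nachr.}, vol.~280, no.~13--14, pp.~1543--1558, 2007.

\bibitem{ht}
S.-Z. Huang and P.~Tak\'a\v{c}, ``Convergence in gradient-like systems which are asymptotically autonomous and analytic,'' \emph{Nonlinear Anal.}, vol.~46, no.~5, pp.~675--698, 2001.

\bibitem{ban}
H.~Ban, S.~M. Djouadi, and K.~Tomsovic, ``Distributed attraction-repulsion potential for multi-agent formation control,'' arXiv:2605.01161, 2026.

\end{thebibliography}
\end{document}
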